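# Factor-Two Lower Bounds for Covering an Asymmetric Metric with $k$ Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *$k$-person asymmetric traveling salesman path problem*: given an asymmetric metric $(V,d)$, vertices $s,t$ and an integer $k$, cover $V$ by $k$ paths from $s$ to $t$ of minimum total length. When $k$ is part of the input, we prove that the problem is NP-hard to approximate within $2-\epsilon$ for every $\epsilon>0$. This holds even if the algorithm may use $(1+\gamma)k$ paths, for some $\gamma=\gamma(\epsilon)>0$. The best previous bound we know of is $75/74$, inherited from ATSP. Our instances come from digraphs whose strong components have at most two vertices, and for such digraphs we give a matching $2$-approximation algorithm.

We also consider the LP for ATSP-path with its cut constraints weakened from $1$ to $\alpha$, which Nagarajan and Ravi introduced for the directed latency problem. For $\frac1{k+1}<\alpha\le\frac1k$, we show that the worst-case loss in rounding this LP to $k$ paths lies between $\frac{2}{(k+1)\alpha-1}$ and $\frac{2}{(k+1)\alpha-1}+O(k^2)$. For a single path the integrality gap is therefore $\frac2{2\alpha-1}+O(1)$. It is at least $6$ for their choice $\alpha=\frac23$.

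## 1 Introduction

In the directed latency problem, one looks for a spanning path in an asymmetric metric with the smallest sum of arrival times. Nagarajan and Ravi [14] obtained the first approximation algorithm for it by a reduction to the asymmetric traveling salesman path problem (ATSP-path). Their reduction produces fractional paths that cover each vertex only partly. They therefore had to round an LP whose cut constraints have right-hand side $\alpha=\frac23$, and they bounded its integrality gap by $O(\sqrt n)$. They also observed that the loss drops to $O(n^\delta\log n)$ if the rounding may output $\lfloor1/\delta\rfloor$ paths. In this paper we ask how far such results can be improved, with one path and with several.

The weakened LP has remained a basic tool for directed latency, including in the constant-factor algorithm of Blauth and Mousavi [2]. Friggstad, Salavatipour and Svitkina [8] showed that its gap is $O(\frac{\log n}{2\alpha-1})$ for $\alpha>\frac12$ and unbounded for $\alpha=\frac12$. For $\alpha=\frac1k$ they rounded it to $k\log n$ paths. Building on the constant bounds for ATSP [16] and ATSP-path [12], Friggstad and Swamy [9] placed the gap between $\frac1{2\alpha-1}$ and $\frac{c}{2\alpha-1}$ for an absolute constant $c$.

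Covering a metric with $k$ paths was studied as a problem in its own right in [8], where an $O(k^2\log n)$-approximation was given. The ratio was improved to $O(k\log n)$ by Friggstad [6], who also asked how hard the problem is. Christalla and Traub [3] obtained ratio $O(k)$, and ratio $O(1/\gamma)$ with $(1+\gamma)k$ paths. For constant $k$, Li [13] showed that any constant ratio for ATSP carries over with arbitrarily small loss.

Much less is known about lower bounds. If every path has its own prescribed pair of endpoints, no finite ratio is possible unless P = NP [6]. With common endpoints, the only bound we are aware of is the $75/74$ hardness of ATSP due to Karpinski, Lampis and Schmied [11].

### 1.1 Problem Definition

An asymmetric metric $(V,d)$ consists of $n$ vertices and distances $d:V\times V\to\mathbb R_+\cup\{\infty\}$ that obey the triangle inequality. A digraph with arc lengths induces such a metric through its shortest paths. For any $M>0$, the *truncation* $\min\{d,M\}$ is again a metric. We write $\delta^+(S)$ and $\delta^-(S)$ for the sets of arcs out of and into $S\subseteq V$.

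**The $k$-person problem ($k$-ATSP-path).** Fix distinct vertices $s,t$ and let $U=V\setminus\{s,t\}$. A *$k$-cover* is a collection of $k$ paths from $s$ to $t$ that together visit every vertex. The trivial path $(s,t)$ is allowed. The goal is to find a $k$-cover of minimum total length, and we denote this length by $\mathsf{Opt}_k$.

By short-cutting, we may assume that each vertex of $U$ is visited once. If the metric is induced by a digraph, we may equivalently look for $k$ walks in that digraph.

**The weakened LP.** For $0<\alpha\le1$, let $\mathsf{LP}_\alpha$ be the value of the following program.

$$
\begin{array}{lrll}
&\min\ \ d\cdot x&&\\
&\text{s.t.}\quad x(\delta^+(v))&=x(\delta^-(v))&\forall v\in U\\
(LP_\alpha)\qquad&x(\delta^+(s))&=x(\delta^-(t))=1&\\
&x(\delta^-(s))&=x(\delta^+(t))=0&\\
&x(\delta^-(S))&\ge\alpha&\forall\,\emptyset\ne S\subseteq V\setminus\{s\}\\
&x&\ge0&
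\end{array}
$$

Let $\rho_k(\alpha)$ be the least number such that $\mathsf{Opt}_k\le\rho_k(\alpha)\cdot\mathsf{LP}_\alpha$ on all instances, or $\infty$ if there is none. The integrality gap $\rho$ in the latency algorithm of [14] is $\rho_1(\frac23)$.

### 1.2 Results and Paper Outline

Our main result is that $k$-ATSP-path, with $k$ part of the input, is NP-hard to approximate within $2-\epsilon$ (Section 2). This remains true with a small constant fraction of extra paths. It also remains true when all distances lie in $\{0,1,M\}$ for a constant $M=M(\epsilon)$.

The reduction is from Label Cover and does not use the hardness of ATSP. When there are just enough paths, the way one of them enters the graph forces the way many others do, and the same is true of the way they leave. This gives two independent systems of constraints that cost nothing to enforce. The length of a cover measures how much its choices in the two systems disagree.

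In Section 3 we prove, for $\frac1{k+1}<\alpha\le\frac1k$, that

$$\frac{2}{(k+1)\alpha-1}\ \le\ \rho_k(\alpha)\ \le\ \frac{2}{(k+1)\alpha-1}+O(k^2).$$

For every fixed $k$, this determines the gap up to an additive constant independent of $\alpha$ and $n$. For $k=1$ it doubles the lower bound of [9], and shows that the coefficient $2$ is exact as $\alpha\to\frac12$. The lower bound puts a new fractional solution on an example of Friggstad, Gupta and Singh [7]. Most of the work is in the upper bound, which removes one path from a $(k+1)$-cover by a single shortest-path computation.

In Section 4 we give a $2$-approximation algorithm for digraphs whose strong components have at most two vertices. The approximation threshold for this class is thus exactly $2$, unless P = NP.

Our hardness result uses a large number of paths and compares against $\mathsf{Opt}_k$. It gives no new hardness for ATSP or for directed latency with one path. By [13], the same bound for constant $k$ would imply that ATSP itself has no $(2-\epsilon)$-approximation unless P = NP.

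## 2 The Hardness Reduction

A Label Cover instance consists of a bipartite graph $(A\cup B,E)$ without isolated vertices, a label set $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\ell:A\cup B\to\Sigma$ *satisfies* the edge $e=(u,v)$, where $u\in A$ and $v\in B$, if $\pi_e(\ell(u))=\ell(v)$. We use the following standard consequence of the PCP theorem and parallel repetition, applied to 3SAT with bounded occurrences.

**Theorem 1 ([1, 4, 15])** *For every $\eta>0$ there are a label set $\Sigma$ and an integer $\Delta$ such that, for Label Cover instances over $\Sigma$ with maximum degree at most $\Delta$, it is NP-hard to distinguish the following two cases: some labeling satisfies all edges, or every labeling satisfies at most $\eta|E|$ edges.*

The only gadget we need is a pair of vertices $p,q$, with an arc $(p,q)$ of length $0$ and an arc $(q,p)$ of length $1$. Suppose one walk has to visit both vertices. It can do so for free if it enters at $p$ and leaves from $q$. If it enters at $q$, or leaves from $p$, *or both*, the cheapest visit costs $1$. We will force some gadgets to be entered at $q$ and equally many to be left from $p$. The cost is halved if these two sets of gadgets coincide rather than being disjoint.

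### 2.1 Building the digraph

For each edge $e\in E$ and label $a\in\Sigma$, create a gadget $g=(e,a)$ with vertices $p_g,q_g$. If $e=(u,v)$ with $u\in A$, we say that $g$ *proposes* the label $a$ to $u$ and the label $\pi_e(a)$ to $v$. Let $k=|\Sigma||E|$ be the number of gadgets.

**Selectors.** For each $u\in A\cup B$ we define an auxiliary acyclic multigraph $H_u$, whose *arcs* are the gadgets of the edges at $u$. Let these edges be $e_1,\dots,e_D$. Take a node $(i,c)$ for each $0\le i\le D$ and $c\in\Sigma$. Identify all nodes with $i=0$ into one *start* node, and all nodes with $i=D$ into one *end* node. A gadget of $e_i$ that proposes $c$ to $u$ is an arc from $(i-1,c)$ to $(i,c)$.

A start–end path in $H_u$ is thus a choice of one gadget for each edge at $u$, with all the chosen gadgets proposing the same label to $u$.

For a node $z$ of $H_u$, let $m(z)$ be its in-degree, plus $1$ if $z$ is the start and minus $1$ if $z$ is the end. The end has in-degree $|\Sigma|\ge2$. So $m(z)\ge0$ for all $z$, and $m(z)\ge1$ exactly when $z$ is the start or the head of some arc. The sum of the $m(z)$ is the number of arcs of $H_u$.

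**Claim 1** *A set $F$ of arcs of $H_u$ is a start–end path if and only if every node $z$ satisfies*

$$|\delta^-(z)\setminus F|+|\delta^+(z)\cap F|=m(z).\tag{1}$$

**Proof:** Equation (1) says that $|\delta^+(z)\cap F|-|\delta^-(z)\cap F|$ is $1$ at the start, $-1$ at the end, and $0$ elsewhere. In other words, $F$ is a unit flow. In an acyclic graph, the integral unit flows are exactly the paths. ∎

**The instance.** The digraph $G$ contains $s$, $t$ and all the gadgets. For every $u\in A\cup B$ and every node $z$ of $H_u$, it also contains $m(z)$ new vertices, called the *terminals of $u$ at $z$*. Each such terminal $w$ has the following arcs, all of length $0$.

- If $u\in A$: the arc $(s,w)$, an arc $(w,p_g)$ for each $g\in\delta^-(z)$, and an arc $(w,q_g)$ for each $g\in\delta^+(z)$.
- If $u\in B$: the arc $(w,t)$, an arc $(q_g,w)$ for each $g\in\delta^-(z)$, and an arc $(p_g,w)$ for each $g\in\delta^+(z)$.

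Each gadget is an arc of one selector on each side. So there are exactly $k$ terminals on side $A$ and $k$ on side $B$. Every $s$–$t$ walk passes through exactly one $A$-terminal, then one gadget, and then one $B$-terminal. The only strong components with more than one vertex are the gadgets.

### 2.2 From a labeling to paths

**Lemma 1** *If some labeling satisfies all edges, then $\mathsf{Opt}_k\le|E|$.*

**Proof:** Let $\ell$ be such a labeling. Let $F$ contain the gadget $(e,\ell(u))$ for each edge $e=(u,v)$ with $u\in A$. This gadget proposes $\ell(u)$ to $u$ and $\ell(v)$ to $v$. Hence the gadgets of $F$ form a start–end path in every selector, on both sides.

In each selector, assign each gadget in $F$ to its tail and each other gadget to its head. By Claim 1, node $z$ receives exactly $m(z)$ gadgets, and we match them one-to-one with the terminals at $z$. Every gadget $g$ now has its own $A$-terminal $w$ and its own $B$-terminal $w'$, and all terminals are matched.

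If $g\notin F$, take the path $s,w,p_g,q_g,w',t$, of length $0$. If $g\in F$, take the path $s,w,q_g,p_g,w',t$, of length $1$. These $k$ paths exist in $G$, cover all vertices, and have total length $|F|=|E|$. ∎

### 2.3 From paths to a labeling

**Lemma 2** *Suppose every labeling satisfies at most $\eta|E|$ edges. Then for each $j\ge0$, every $(k+j)$-cover has length at least $(2-\eta)|E|-8\Delta j$.*

**Proof:** Expand a cover of finite length into $k+j$ walks in $G$. Each of the $k$ gadgets is used by some walk, and each walk uses only one gadget. So at most $j$ gadgets are used by more than one walk. The same holds for the $A$-terminals and for the $B$-terminals.

Call $u\in A\cup B$ *good* if every terminal of $u$ and every gadget of $H_u$ is used by exactly one walk. A terminal belongs to one vertex, and a gadget lies in two selectors. So at most $4j$ vertices are not good.

Let $u\in A$ be good, and let $F_u$ be the set of gadgets $g$ of $H_u$ whose walk enters at $q_g$. A walk uses a terminal of $u$ if and only if it uses a gadget of $H_u$. The walks therefore define a bijection between these terminals and these gadgets. A gadget in $F_u$ is entered from a terminal at its tail, and any other gadget is entered from a terminal at its head. Counting the terminals at each node gives (1), so $F_u$ is a start–end path by Claim 1.

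For a good $v\in B$, let $F_v$ be the set of gadgets $g$ of $H_v$ whose walk leaves from $p_g$. The same count shows that $F_v$ is a start–end path. Give each good vertex the label proposed by the gadgets on its path, and label the other vertices arbitrarily.

A gadget $g$ in one of the sets $F_u$ or $F_v$ is used by a single walk. This walk visits both $p_g$ and $q_g$, and it enters at $q_g$ or leaves from $p_g$. In either case it traverses the unit arc $(q_g,p_g)$.

At least $|E|-4\Delta j$ edges $e=(u,v)$ have two good endpoints. For such an edge, each of $F_u$ and $F_v$ contains exactly one gadget of $e$. So the walks pay at least $2$ in the gadgets of $e$, unless these two gadgets are the same. In that case they pay at least $1$, and our labeling satisfies $e$. This can happen for at most $\eta|E|$ edges. The total length is therefore at least $2(|E|-4\Delta j)-\eta|E|$. ∎

Given $\epsilon>0$, apply Theorem 1 with $\eta=\epsilon/3$ and set $\gamma=\epsilon/(24\Delta|\Sigma|)$. If $j\le\gamma k$, then $8\Delta j\le\epsilon|E|/3$, and the bound in Lemma 2 exceeds $(2-\epsilon)|E|$. A cover with fewer than $k$ paths has infinite length. Taking $T=|E|$, we obtain the following.

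**Theorem 2** *For every $\epsilon>0$ there is a $\gamma>0$ such that, given an instance of $k$-ATSP-path (with $k$ part of the input) and a positive integer $T$, it is NP-hard to distinguish the following two cases:*

1. *$\mathsf{Opt}_k\le T$;*
2. *every cover with at most $(1+\gamma)k$ paths has length more than $(2-\epsilon)T$.*

*This holds for metrics induced by digraphs with arc lengths in $\{0,1\}$ and strong components of at most two vertices.*

**Remark:** The infinite distances are not essential. They can be replaced by a constant.

**Corollary 1** *The two cases of Theorem 2 are also NP-hard to distinguish in metrics with all distances in $\{0,1,M\}$, where $M$ depends only on $\epsilon$.*

**Proof:** All finite distances in $G$ are $0$ or $1$. The head of every selector arc carries a terminal, so every gadget lies on an $s$–$t$ path of length $0$ through both of its vertices. Every terminal is joined to some gadget. It follows that $d(s,t)=0$, and that $d(s,v)=d(v,t)=0$ for all $v\in U$.

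Truncate $d$ at $M=8\Delta$. Lemma 1 is unaffected. For the second case, consider a cover with $k+j$ paths, where we may assume $j\ge0$ by adding trivial paths. Suppose it uses $i$ arcs of length $M$. Replace each such arc $(y,z)$ by the zero-length arcs $(y,t)$ and $(s,z)$. The result is a $(k+j+i)$-cover in the original metric. By Lemma 2, the cover we started with has length at least

$$Mi+(2-\eta)|E|-8\Delta(j+i)=(2-\eta)|E|-8\Delta j,$$

which is the same bound as before. ∎

## 3 The Integrality Gap of the Weakened LP

If $\alpha\le\frac1{k+1}$, then $\rho_k(\alpha)=\infty$. To see this, take $k+1$ internally disjoint $s$–$t$ paths of length $0$, each with one inner vertex, and truncate the induced metric at $1$. Then $\mathsf{LP}_\alpha=0$ and $\mathsf{Opt}_k\ge1$.

For the rest of this section we assume $\frac1{k+1}<\alpha\le\frac1k$ and write

$$\theta=(k+1)\alpha-1,\qquad\text{so that }\ 0<\theta\le\alpha .$$

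### 3.1 The lower bound

The following digraph is essentially the example with gap $2$ from [7], with $k-1$ vertices added. Besides $s$ and $t$, it has two *rows* $u_1,\dots,u_m$ and $v_1,\dots,v_m$, where $m\ge3$, and vertices $w_1,\dots,w_{k-1}$. Its arcs are:

- the two *forward paths* $s,u_1,\dots,u_m,t$ and $s,v_1,\dots,v_m,t$, of length $0$;
- the *back arcs* $(u_{i+1},u_i)$ and $(v_{i+1},v_i)$ for $1\le i<m$, each of length $1$;
- the *cross arcs* $(u_1,v_m)$ and $(v_1,u_m)$, of length $0$;
- the paths $s,w_j,t$, of length $0$.

**Claim 2** *On this instance, $\mathsf{LP}_\alpha\le\theta(m-1)$.*

**Proof:** The back arcs and cross arcs form one cycle through all the row vertices. Send $\theta/2$ units around this cycle, $\alpha-\theta/2$ units along each forward path, and $\alpha$ units along each path $s,w_j,t$. This is a flow of value $(k+1)\alpha-\theta=1$ and cost $\theta(m-1)$.

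Let $\emptyset\ne S\subseteq V\setminus\{s\}$. If $S$ contains $t$ or some $w_j$, at least $\alpha$ units enter it. If $S$ meets both rows, the forward paths bring in at least $2\alpha-\theta\ge\alpha$. If $S$ meets exactly one row, then both the forward path of that row and the cycle enter $S$, and together they bring in at least $\alpha$. ∎

**Claim 3** *On this instance, $\mathsf{Opt}_k\ge2(m-2)$.*

**Proof:** A walk through $w_j$ visits no other vertex of $U$. So a single walk must cover both rows. We show that it omits at most one back arc in each row.

Suppose it omits $(u_{i+1},u_i)$ and $(u_{j+1},u_j)$, where $i<j$. The only remaining arc into $\{u_{i+1},\dots,u_j\}$ is $(u_i,u_{i+1})$, so the walk uses it. The only remaining arc into $\{u_1,\dots,u_i\}$ is $(s,u_1)$. So the walk begins with $(s,u_1)$ and leaves this set exactly once, by $(u_i,u_{i+1})$. It therefore uses neither $(s,v_1)$ nor $(u_1,v_m)$. These are the only arcs into the second row, which is a contradiction. The argument for the other row is symmetric. ∎

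Both claims remain valid if the metric is truncated at $2m$. Letting $m\to\infty$ gives:

**Lemma 3** $\rho_k(\alpha)\ge2/\theta$.

### 3.2 Removing one path

We now show that the coefficient $2$ cannot be increased. Suppose we are given a $(k+1)$-cover of finite length $L$, in which each vertex of $U$ appears once. If one of its paths is trivial, we drop that path and have a $k$-cover. Otherwise the inner vertices of the paths form $k+1$ nonempty *chains* that partition $U$. We write $u\prec v$ if $u$ comes before $v$ on the same chain, and $\mathrm{pred}(v)$ for the vertex just before $v$ on its chain.

Merging several paths is also a step in [5, 12]. Here we use an alternating path, as in Fulkerson's proof of Dilworth's theorem [10]. The difficulty is that an alternating path in a general metric can create subtours. The following network avoids them.

The network $N$ has a source, a sink, and two nodes $v^{in},v^{out}$ for each $v\in U$. Its arcs are as follows.

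| Type | Arcs | Condition | Cost |
|---|---|---|---|
| initial | source $\to v^{out}$ | $v$ is last on its chain | $0$ |
| final | $v^{in}\to$ sink | $v$ is first on its chain | $0$ |
| switch | $v^{in}\to u^{out}$ | $u=\mathrm{pred}(v)$ | $0$ |
| jump | $u^{out}\to v^{in}$ | $u,v$ on different chains | $d(u,v)$ |
| forward | $u^{in}\to v^{in}$ and $u^{out}\to v^{out}$ | $u=\mathrm{pred}(v)$ | $0$ |
| backward | $u^{in}\to v^{in}$ and $u^{out}\to v^{out}$ | $v\prec u$ | $d(u,v)$ |

The algorithm is the following.

1. Find a simple source–sink path $Q$ in $N$ of minimum cost $\lambda$. Among these, choose one with the fewest jumps.
2. Remove the source, the sink and the switch arcs from $Q$, leaving subpaths $Q_1,\dots,Q_h$ in this order. Each $Q_j$ runs from some node $u_j^{out}$ to some node $v_j^{in}$ and contains exactly one jump. Here $u_1$ is last on its chain, $v_h$ is first on its chain, and $u_{j+1}=\mathrm{pred}(v_j)$ for $j<h$.
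3. Delete from the cover the arcs $(u_1,t)$ and $(s,v_h)$, and the arcs $(u_{j+1},v_j)$ for $j<h$. Insert the *new arcs* $(u_j,v_j)$ for $1\le j\le h$.

We first bound $\lambda$ against the LP.

**Claim 4** *Every feasible solution $x$ of $(LP_\alpha)$ satisfies $\lambda\le\frac2\theta\,(d\cdot x)$.*

**Proof:** Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the distances in $N$ from the source to $v^{in}$ and to $v^{out}$. Because of the forward arcs, both are non-increasing along each chain. The switch arcs give $\mathrm{out}(\mathrm{pred}(v))\le\mathrm{in}(v)$. Also, $\mathrm{out}(v)=0$ if $v$ is last on its chain, and $\mathrm{in}(v)\ge\lambda$ if $v$ is first.

Fix $\tau\in[0,\lambda)$. Call $v\in U$

- *early* if $\mathrm{out}(v)>\tau$,
- *late* if $\mathrm{in}(v)\le\tau$,
- *middle* if $\mathrm{out}(v)\le\tau<\mathrm{in}(v)$.

A late vertex $v$ is not first on its chain, so $\mathrm{out}(v)\le\mathrm{out}(\mathrm{pred}(v))\le\mathrm{in}(v)\le\tau$ and $v$ is not early. The three types therefore partition $U$.

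Let $M_i$ be the set of middle vertices on chain $i$. We check that $M_i\ne\emptyset$. The first vertex of the chain is not late, so there is a last vertex $v$ on it that is not late. Either $v$ ends the chain or its successor is late. In both cases $\mathrm{out}(v)\le\tau$, so $v\in M_i$.

Let $D_\tau$ be the set of arcs $(u,v)$ within $U$ such that $u$ is not early, $v$ is not late, and $u,v$ do not lie in a common $M_i$. Let $S$ consist of $t$ and all middle and late vertices. Let $R$ be the set of arcs that go from $S\setminus M_i$ to $M_i$ for some $i$. The sets $M_i$ are disjoint subsets of $S$, and $x$ is a unit flow, so the cut constraints give

$$(k+1)\alpha\ \le\ \sum_{i=1}^{k+1} x(\delta^-(M_i))\ \le\ x(\delta^-(S))+x(R)\ =\ 1+x(\delta^+(S))+x(R).$$

The sets $\delta^+(S)$ and $R$ are disjoint. No flow enters $s$ or leaves $t$, so every arc in these sets that carries flow belongs to $D_\tau$. Hence

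$$x(D_\tau)\ge\theta\qquad\text{for all }\tau\in[0,\lambda).\tag{2}$$

Now fix an arc $(u,v)$ and consider the values of $\tau$ for which it lies in $D_\tau$.

*If $u$ and $v$ are on different chains,* then $\mathrm{out}(u)\le\tau<\mathrm{in}(v)$. Because of the jump arc, this interval has length at most $d(u,v)$.

*If $u$ and $v$ are on the same chain,* they are not both middle, so $v$ is early or $u$ is late. That is,

$$\mathrm{out}(u)\le\tau<\mathrm{out}(v)\qquad\text{or}\qquad\mathrm{in}(u)\le\tau<\mathrm{in}(v).$$

If $u\prec v$, both intervals are empty. If $v\prec u$, each has length at most $d(u,v)$ because of the backward arcs.

In every case, these values of $\tau$ have measure at most $2d(u,v)$. Integrating (2) over $[0,\lambda)$ gives $\theta\lambda\le2(d\cdot x)$. ∎

**Claim 5** *Step 3 produces a $k$-cover of length at most $3L+\lambda$.*

**Proof:** Since $Q$ is simple, the vertices $u_j$ are distinct, and so are the vertices $v_j$. Step 3 replaces the arc leaving each $u_j$ and the arc entering each $v_j$. So every vertex of $U$ still has one entering arc and one leaving arc, while $s$ and $t$ now have degree $k$. It remains to exclude cycles.

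A cycle must contain a new arc. Let $(u_j,v_j)$ be a new arc on it, and let $(u_l,v_l)$ be the next new arc along the cycle, possibly the same one. Only chain arcs lie between them, so $v_j\preceq u_l$. We show that $l<j$.

We have $l\ne j$, because $u_j$ and $v_j$ are on different chains. Suppose $l>j$. Then $u_{j+1}=\mathrm{pred}(v_j)\prec u_l$, so $l\ge j+2$. The part of $Q$ from $u_{j+1}^{out}$ to $u_l^{out}$ therefore contains a jump. Replacing this part by forward arcs gives a source–sink walk with fewer jumps and no greater cost. That walk contains a simple source–sink path, which contradicts the choice of $Q$.

So the indices of the new arcs strictly decrease all the way around the cycle, which is impossible.

By the triangle inequality, $d(u_j,v_j)$ is at most the cost of $Q_j$ plus the true lengths of the forward arcs on $Q_j$. Each chain arc has two forward copies in $N$, and $Q$ uses each copy at most once. The new arcs thus have total length at most $\lambda+2L$. The retained arcs have total length at most $L$. ∎

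Together, the two claims give:

**Lemma 4** *Given a $(k+1)$-cover of length $L$, one can compute in polynomial time a $k$-cover of length at most $3L+\frac2\theta\,\mathsf{LP}_\alpha$.*

### 3.3 Combining the bounds

We obtain the initial $(k+1)$-cover from the following result.

**Theorem 3 (Christalla and Traub [3], Lemmas 3.3 and 3.4)** *One can compute in polynomial time a $K$-cover of length at most $O(K)$ times the minimum cost of an $s$–$t$ flow $y\ge0$ of value $K$ that satisfies $y(\delta^-(S))+y(\delta^+(S))\ge2$ for all $\emptyset\ne S\subseteq U$.*

If $x$ is feasible for $(LP_\alpha)$, then $y=(k+1)x$ is such a flow with $K=k+1$, since $(k+1)\alpha>1$. So we can find a $(k+1)$-cover of length $O(k^2)\cdot\mathsf{LP}_\alpha$. Applying Lemma 4 to it, and recalling Lemma 3, we obtain the following.

**Theorem 4** *For every integer $k\ge1$ and every $\frac1{k+1}<\alpha\le\frac1k$,*

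$$\frac{2}{(k+1)\alpha-1}\ \le\ \rho_k(\alpha)\ \le\ \frac{2}{(k+1)\alpha-1}+O(k^2),$$

*where the hidden constant is absolute. The upper bound is achieved by a polynomial-time algorithm. In particular, $\rho_1(\alpha)=\frac2{2\alpha-1}+O(1)$ for $\frac12<\alpha\le1$, and $\rho_1(\frac23)\ge6$.*

**Remark:** The instances of Section 3.1 have $\mathsf{Opt}_{k+1}=0$. By Lemma 4, the worst-case gap over instances with this property is exactly $2/\theta$. We do not determine the additive term for general instances. For $k=\alpha=1$, that is the open problem of finding the integrality gap of the standard LP for ATSP-path.

## 4 Digraphs with Small Strong Components

On the class of digraphs used in Theorem 2, the factor $2$ can be attained.

**Theorem 5** *There is a polynomial-time $2$-approximation algorithm for $k$-ATSP-path on metrics induced by digraphs with nonnegative arc lengths whose strong components have at most two vertices. Unless P = NP, no smaller constant ratio is possible for this class when $k$ is part of the input.*

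The second statement follows from Theorem 2. For the first, we may assume $k\le n$, since any further paths are trivial in some optimal cover.

The strong components divide $U$ into *classes* of one or two vertices. We treat $\{s\}$ and $\{t\}$ as two more classes. Build a bipartite graph as follows.

- The left side has a node $v^+$ for each $v\in U$, and $k$ copies of $s^+$. The right side has a node $v^-$ for each $v\in U$, and $k$ copies of $t^-$.
- If $u$ and $v$ are in different classes and $d(u,v)<\infty$, there is an *external* edge $u^+v^-$ of cost $d(u,v)$, whenever both nodes exist.
- For each class $C=\{p,q\}$, add a left node $C^+$, a right node $C^-$, and an edge $C^+C^-$ of cost $0$. Add edges $p^+C^-$ and $C^+q^-$, each of cost $d(p,q)$. Add edges $q^+C^-$ and $C^+p^-$, each of cost $d(q,p)$.

The algorithm computes a minimum-cost perfect matching and converts it into a cover by Claim 7 below.

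**Claim 6** *If $\mathsf{Opt}_k$ is finite, there is a perfect matching of cost at most $2\cdot\mathsf{Opt}_k$.*

**Proof:** Take an optimal cover that visits each vertex of $U$ once. For each of its arcs between different classes, take the corresponding external edge, using a different copy of $s^+$ and of $t^-$ for each path.

Inside a class $C$ of size two, the cover uses at most one arc. If it uses none, take $C^+C^-$. If it uses $(p,q)$, take $p^+C^-$ and $C^+q^-$, at a cost of $2d(p,q)$. The result is a perfect matching that pays for each arc of the cover at most twice. ∎

**Claim 7** *Every perfect matching yields, in polynomial time, a $k$-cover of no greater cost.*

**Proof:** Regard the matched external edges as arcs. We divide $U$ into *pieces*, each with exactly one external arc entering and one leaving. A class of size one is a piece. If $C^+C^-$ is matched, each of the two vertices of $C$ is a piece.

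Otherwise the whole class $C$ is one piece. Name its vertices so that $p^+C^-$ is matched; then the external arc leaving $C$ starts at $q$. There are two cases.

- If $C^+q^-$ is matched, the class is entered at $p$. We cross it by the arc $(p,q)$.
- If $C^+p^-$ is matched, the class is entered at $q$. We cross it by the walk $q,p,q$.

In both cases we visit both vertices, and the two matched edges at $C^+$ and $C^-$ pay for the crossing.

The external arcs link the pieces into $k$ walks from $s$ to $t$ and possibly some closed walks within $U$. A closed walk would have finite length and would contain vertices of two different classes. This is impossible, since those vertices lie in different strong components. So the $k$ walks cover all vertices, and short-cutting them gives the $k$-cover. ∎

Theorem 5 follows from the two claims.
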